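# A Converse to Multiplicativity: Constant-Size Pattern Databases Are Almost Exact on Bounded Independent Collections

Claude

*Autonomous unpublished manuscript*

## Abstract

In goal-probability maximization (MaxProb), the product of pattern database (PDB) heuristics over an independent pattern collection is admissible. Admissibility says nothing about accuracy, and the product can be too large by an exponential factor. Here we prove a converse for bounded collections. Suppose that $N$ independent patterns have at most $n$ abstract states each, share at most $m$ actions, and have no non-zero transition probability below $p$. The patterns may all be different, and the horizon is unbounded. For every $\varepsilon>0$ there is a computable $K=K(n,m,p,\varepsilon)$, independent of $N$, with the following property. A fixed weighted product of the PDBs for unions of $K$ patterns is admissible, and in every state it is at least as tight as the PDB for some union of at least $(1-\varepsilon)N$ patterns. The proof approximates optimal behavior by a bounded number of phases of three simple kinds. None of the three bounds can be dropped, and $\varepsilon$ cannot be zero.

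## Introduction

Heuristic search for MaxProb needs upper bounds on goal probability. Klößner et al. (2021) obtain such bounds from pattern databases and give criteria under which several of them may be multiplied. For an *independent* collection $\mathcal C$ with union $U$, they prove $h^U\le h^{\mathcal C}_{\rm mul}$. The database for $U$ is exponential in the size of the collection, while the product is cheap. Their work leaves open how to put independence to use and how to select patterns. Behind both questions lies a third: how much of the information in $h^U$ can small patterns recover?

There is reason to expect little. Independent patterns have separate randomness but a common agent, and each projection lets the agent tailor its actions to that projection alone. Moreover, time is free in MaxProb. An optimal policy may wait exponentially long for a coincidence among all patterns, or serve the patterns one by one.

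Here we show that small patterns recover almost everything, provided that the number of states per pattern, the number of actions and the smallest non-zero probability are bounded. We define a heuristic $h_K$ from the PDBs for all unions of $K$ patterns. For a computable $K$ that does not depend on the number $N$ of patterns, every state $s$ satisfies

$$h^U(s)\le h_K(s)\le h^J(s)$$

for some set $J$ of at least $(1-\varepsilon)N$ patterns, which may depend on $s$. So the estimate is a goal probability that the agent can really attain after writing off an $\varepsilon$-fraction of the patterns. The heuristic uses polynomially many PDBs of constant size, and needs no search over subcollections.

The closest earlier work is on population control (Bertrand et al. 2019), where one agent drives $N$ *identical* copies of a system. Colcombet, Fijalkow, and Ohlmann (2021) show that it is decidable whether the goal probability is 1 for every $N$, and Gimbert, Mascle, and Totzke (2024) show EXPTIME-completeness. We use the former result. From the latter we borrow the ideas of adding imaginary copies and of moving copies one at a time. Both results are qualitative and ignore the values of the probabilities. Ours is quantitative and needs no symmetry among the patterns.

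Mean-field approximations cover finite horizons (Gast, Gaujal, and Le Boudec 2012). With an unbounded horizon, the mean-field model of our problem is a probabilistic automaton, whose value cannot be approximated by any algorithm (Madani, Hanks, and Condon 2003). Within planning, Helmert and Mattmüller (2008) determine the accuracy of PDBs in particular classical domains, and Klößner et al. (2022) develop admissible combination for expected cost. We know of no earlier accuracy guarantee for MaxProb PDBs.

## Preliminaries

An *object* is a finite MDP with a set of goal states. A *task* consists of objects $1,\dots,N$ over a common action set $\mathcal A$. The agent observes the state $s=(s_1,\dots,s_N)$ and chooses an action $a$. Each object $i$ then moves independently according to its own stochastic matrix $P^i_a$. The goal is to have all objects in goal states at once, and $\mathcal V^*(s)$ is the maximal probability of achieving this. For a set $J$ of objects, $s_J$ is the restriction of $s$, and the PDB heuristic $h^J(s)$ is the maximal goal probability of the task consisting of $J$ alone.

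An independent collection in the sense of Klößner et al. (2021) gives such a task. The objects are the projections, inapplicable actions lead to a dead end, and $\mathcal V^*=h^U$. We allow arbitrary matrices, as arise from conditional effects.

A task is *$(n,m,p)$-bounded* if every object has at most $n$ states, $|\mathcal A|\le m$, and all non-zero transition probabilities of the objects are at least $p$.

The model also covers actions that the agent may apply to any single object of its choice. Give each object a flag, add an action that redraws all flags uniformly, and let the action in question affect flagged objects only. The agent can wait for any desired setting of the flags, so no value $h^J$ changes.

As running example, consider $N$ parcels in a depot. The action *scan* labels each parcel in the depot north or south, uniformly at random. The action *ship-north* delivers the north parcels and loses the south ones, and *ship-south* does the opposite. A single parcel has goal probability 1, but $\mathcal V^*=2^{1-N}$. In the *redraw* variant, *scan* also redraws existing labels. Then $\mathcal V^*=1$, because the agent can wait until all labels agree. If instead parcels can be scanned singly, then again $\mathcal V^*=1$.

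We use the fact that reachability in a finite MDP has an optimal deterministic memoryless policy (Puterman 1994), and that the first-order theory of the reals is decidable (Tarski 1951). We also use the following.

**Fact 1 (Colcombet, Fijalkow, and Ohlmann 2021, Theorem 2.3 and Section 4)** *Given an MDP with state set $Q$ and an absorbing target, one can compute finitely many vectors in $(\mathbb N\cup\{\omega\})^Q$ with the following property. A population of copies under common actions can be brought to the target almost surely iff its vector of counts lies below one of them.*

## Averaged Pattern Databases

**Definition 1** *For $N\ge K$, the* averaged PDB heuristic *is*

$$h_K(s):=\prod_{|B|=K}h^B(s)^{1/\binom{N-1}{K-1}}.$$

*For $N<K$ we set $h_K:=\mathcal V^*$.*

Equivalently, $\log h_K=\frac NK\,\mathbb E_B\log h^B$ for a uniformly random set $B$ of $K$ objects. If $K$ divides $N$, then $h_K$ is the geometric mean of the ordinary multiplicative heuristics over all partitions into blocks of size $K$. The best partition is then at least as tight as $h_K$.

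**Theorem 1** *Given $n,m$ and rational $p,\varepsilon\in(0,1)$, one can compute $K$ such that the following holds. For every $(n,m,p)$-bounded task with any number $N$ of objects, and every state $s$, there is a set $J$ with $|J|\ge(1-\varepsilon)N$ and*

$$\mathcal V^*(s)\le h_K(s)\le h^J(s).$$

In the running example $h_K=2^{-N+N/K}$, and writing off $\lfloor N/K\rfloor$ parcels suffices.

The proof takes the next four sections. After two basic tools, we introduce *programs*, which give lower bounds on goal probability in product form. We then show that programs are almost optimal. Finally, a random block of objects reveals how well each program does on the whole task.

## Reversibility and Conditioning

We first normalize the task. Add an idle action. Add a finishing action that sends goal states to a new absorbing state $\top$ and all other states to a dead end, and make $\top$ the only goal. No value $h^J$ changes.

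For given $n$ and $m$, an object has finitely many possible sets of *edges*, i.e., transitions of positive probability. Take the disjoint union of all these graphs, identifying the copies of $\top$. Give each object uniform probabilities in the parts it cannot reach. After a computable change of $n,m,p$, all objects have the same state set $Q$, with $|Q|=n$, and the same edges.

An object is now specified by its *table* $P=(P_a)_{a\in\mathcal A}$. The tables with probability at least $p$ on every edge, and 0 elsewhere, form a polytope $\Omega$. The distance between two tables is the largest $\ell_1$-distance between corresponding rows. All constants below may depend on $Q$, the edges and $p$.

We need a relaxation in the style of bounded-parameter MDPs (Givan, Leach, and Dean 2000). In a *system*, each object $i$ has a polytope $\Theta_i\subseteq\Omega$. At each step the agent chooses an action and, for each $i$, a table in $\Theta_i$. Choosing a table amounts to randomizing among vertices, so a system is a finite MDP. A policy for a system can be executed on any subset of its objects by simulating the others.

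### Reversibility

For $s,s'\in Q^j$, write $s\rightsquigarrow s'$ if some policy reaches $s'$ from $s$ almost surely. This relation depends only on the edges, is transitive, and passes to subsets of the objects. The pair $(s,s')$ is *reversible* if $s\rightsquigarrow s'$ and $s'\rightsquigarrow s$. An action is *neutral* in $s$ if each of its outcomes $s'$ satisfies $s'\rightsquigarrow s$. A relation $R\subseteq Q\times Q$ is *free* if, for any number of objects, $s\rightsquigarrow s'$ whenever all pairs $(s_i,s_i')$ lie in $R$.

**Lemma 1**

*(a) Freeness is decidable. One can compute $H$ such that $s\not\rightsquigarrow s'$ implies $s_J\not\rightsquigarrow s'_J$ for some $J$ with $|J|<H$.*

*(b) In a system of at most $j$ objects, suppose that the current state, or some outcome of the chosen action, cannot reach $s'$ almost surely. Then, with probability at least $\gamma_j:=p^{j(n^j+1)}$, the state $s'$ is never visited afterwards.*

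*(c) For each $j$ there is $\lambda>0$ such that the number $I$ of non-neutral steps has bounded $\mathbb E e^{\lambda I}$, uniformly over all policies for systems of $j$ objects.*

*(d) Suppose that a path leads from $s$ to $s'$, and that every outcome of every step on it can reach $s$ almost surely. Then $s\rightsquigarrow s'$. In particular, neutral steps are reversible.*

*Proof.* (a) Apply Fact 1 to objects that carry their destination. Their states are pairs in $Q\times Q$, and a further action sends the diagonal to the target and everything else to a dead end. This decides freeness. Let $b$ bound the finite entries of the resulting vectors. A count vector below none of them keeps this property when its entries are truncated to $b+1$. So $H=n^2(b+1)+1$ works.

(b) Consider a memoryless policy that is optimal for reaching $s'$. From a state where it is not almost surely successful, it has a path of length at most $n^j$ that avoids $s'$ and ends where $s'$ is no longer reached. Each step has probability at least $p^j$.

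(c) By (b), the number of uses of any one non-neutral state-action pair has a geometric tail. There are at most $n^jm$ such pairs.

(d) Try to follow the path. After any deviation, return to $s$ and try again. □

We fix $H$ and put $\gamma:=\gamma_H$.

### Conditioning

An *experiment* consists of a system, a start state, a deterministic policy run for a fixed number $T$ of steps, and an event $\mathcal E$ of positive probability. Its *cost* is $D=-\log\Pr(\mathcal E)$. We write $\mu$ for the law conditioned on $\mathcal E$, $s^t$ for the state at time $t$, and $\mathcal F_t$ for the history.

The next lemma divides the cost among the objects. It uses the chain-rule argument behind Shearer's inequality (Chung et al. 1986).

**Lemma 2** *There are non-negative $\mu$-supermartingales $Y_t(i)$, with $\sum_iY_t(i)=-\log\Pr(\mathcal E\mid\mathcal F_t)$, such that the following holds. For each $\mu$-possible history up to time $t$ and each set $J$, there is a randomized policy for $J$ alone whose final state has a law $\nu$ satisfying*

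$$\log\mathbb E_\nu f\ \ge\ \mathbb E_\mu[\log f(s^T_J)\mid\mathcal F_t]-\sum_{i\in J}Y_t(i)\qquad\text{for all }f>0.\tag{1}$$

*This policy starts in $s^t_J$, runs for $T-t$ steps, and begins with the action that the experiment takes at time $t$.*

*Proof.* Consider the $\mu$-law of $s_i^{t+1}$ given $\mathcal F_t$ and $s^{t+1}_1,\dots,s^{t+1}_{i-1}$. Let $d_{t,i}$ be its relative entropy with respect to the table row used by object $i$ at time $t$. Set $Y_t(i)=\mathbb E_\mu[\sum_{t\le t'<T}d_{t',i}\mid\mathcal F_t]$. By the chain rule, $\sum_iY_t(i)$ is the relative entropy of $\mu(\cdot\mid\mathcal F_t)$ with respect to $\Pr(\cdot\mid\mathcal F_t)$. This equals $-\log\Pr(\mathcal E\mid\mathcal F_t)$.

The policy for $J$ maintains a history of the whole system and plays as the experiment would. After observing the outcomes on $J$, it samples the other outcomes from their conditional law under $\mu$. If the observed outcomes are $\mu$-impossible, it continues arbitrarily. Let $\tilde\nu$ be the resulting law of histories.

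By the chain rule, $\mathrm{KL}(\mu(\cdot\mid\mathcal F_t)\,\|\,\tilde\nu)$ is the expected sum of terms like $d_{t',i}$ for $i\in J$, except that they condition only on earlier objects *in $J$*. By convexity of relative entropy, this is at most $\sum_{i\in J}Y_t(i)$. Now (1) follows from the inequality $\log\mathbb E_{\tilde\nu}f\ge\mathbb E_{\mu'}\log f-\mathrm{KL}(\mu'\|\tilde\nu)$, which holds for every law $\mu'$ by Jensen's inequality. □

**Corollary 1** *$h_K$ is admissible.*

*Proof.* If $\mathcal V^*(s)>0$, there are experiments whose event is "the goal is reached" and whose cost $D$ is arbitrarily close to $-\log\mathcal V^*(s)$. Let $f$ decrease to the indicator of the goal in (1). Then $\log h^B(s)\ge-\sum_{i\in B}Y_0(i)$, and the right side has mean $-KD/N$. □

## Programs

The running example shows three ways to act. The agent can apply an action to all objects, wait for a coincidence, or serve objects singly. We now make the third precise.

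Let $S\subseteq Q$ and $u\in[0,1]^Q$. In the *solo problem*, one object is the *leader* and the others are *bystanders*. Each bystander starts in a state of $S$, called its *home*. The agent may stop at any time. It collects $u(\ell)$ if the leader is in a state $\ell\in S$ and all bystanders are at home. Otherwise, or if it never stops, it collects 0.

For $q\in S$, consider a leader that has table $P$ and starts in $q$. Let $L^P_Su(q)$ be the infimum of the optimal expected reward over all finite sets of bystanders with arbitrary tables. For $q\notin S$, let $L_S^Pu(q)=0$. The operator $L^P_S$ is monotone, and $L_S^Pu\ge u$ on $S$.

**Definition 2** *A* program *is a finite word whose letters are actions $a$, free relations $R$, and sets $S\subseteq Q$. Its* value *$v^P_w\in[0,1]^Q$ for a table $P$ is the indicator of $\top$ if $w$ is empty, and otherwise*

$$v^P_{aw}=P_av^P_w,\qquad v^P_{Rw}(q)=\max_{(q,q')\in R}v^P_w(q'),\qquad v^P_{Sw}=L^P_Sv^P_w,$$

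*where an empty maximum is 0.*

**Lemma 3** *For every task, program $w$ and set $J$, we have $h^J(s)\ge\prod_{i\in J}v_w^{P^i}(s_i)$.*

*Proof.* We use induction on $w$, and may assume that the product is positive. For a letter $a$, play $a$ and use independence. For a letter $R$, move every object to its maximizing state, which is possible almost surely. For a letter $S$, make each object the leader in turn, with the others as bystanders whose homes are their current states. When object $i$ leads, use the reward $v_w^{P^i}$. Given that the earlier rounds succeeded, its round has expected reward at least $v^{P^i}_{Sw}(s_i)$. Hence the expected product of the rewards is at least the product of these numbers. □

The definition of $L_S^P$ uses the worst bystanders. The next lemma says that many bystanders are almost as restrictive, whatever their tables are.

**Lemma 4**

*(a) For every $\varepsilon>0$ there are $k$ and $\xi>0$ such that the following holds for all $P,u,S$ and $q\in S$. Consider a system with $k$ bystanders on each state of $S$, and a leader in $q$ whose polytope lies within distance $\xi$ of $P$. Its solo problem has value at most $L^P_Su(q)+\varepsilon$.*

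*(b) One can compute a first-order formula over the reals that defines the map $(P,u)\mapsto L_S^Pu$.*

*Proof.* Fix $P,u,S,q$. The *position* of a bystander is the pair of its home and its current state. Let $W(\ell,x)$ be the optimal reward when the leader is in $\ell$ and uses $P$, the bystanders have positions $x$, and each bystander has the full polytope $\Omega$. Adding bystanders cannot increase $W$.

For a set $X$ of positions, let $W_j(\ell,X)$ be the value with $j$ bystanders on each position in $X$, and let $W_\infty=\inf_jW_j$. Let $X_0$ be the set of positions at home, and put $z^*=W_\infty(q,X_0)$. Clearly $L_S^Pu(q)\le z^*$. We will prove equality.

*The promise game.* We carry a promised value in the state, a device familiar from repeated games (Abreu, Pearce, and Stacchetti 1990). Let $Z\subseteq[0,1]$ be finite. A state of the game consists of $\sigma=(\ell,x)$ and a promise $z\in Z$. With each action $a$, the agent names a distribution $\pi_{\ell'}$ on $Z$ for every $\ell'$, subject to

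$$\sum_{\ell'}P_a(\ell,\ell')\,\mathrm{mean}(\pi_{\ell'})\ge z.$$

If the leader moves to $\ell'$, the new promise is drawn from $\pi_{\ell'}$. The game is won once the promise is at most the reward for stopping.

The legal choices form a polytope, so the game is a finite MDP. Whether it is won almost surely does not depend on the bystanders' tables. The promise is a bounded submartingale. Hence, if the game is won almost surely from promise $z$ for every number of bystanders, then $L^P_Su(q)\ge z$.

Let $Z$ consist of 0, 1, the entries of $u$ and the values of $W_\infty$. Then $|Z|\le n2^{n^2}+n+2$. We claim that, for every $k$, the game with $k$ bystanders per home is won almost surely from $z^*$.

Let $U(\sigma,z)$ be the optimal winning probability of that game, interpolated linearly in $z\in[0,1]$. The idle action shows that $U$ is concave in $z$. It is $\kappa$-Lipschitz in $z$, where $1/\kappa$ is the smallest gap in $Z$.

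Consider the solo problem with $M$ groups of bystanders, each having $k$ bystanders per home. Run an optimal policy that stops almost surely, and freeze the process when it stops. Then $z_t=W(\ell_t,x_t)$ is a martingale, and $z_0\to z^*$ as $M\to\infty$.

*The martingale stays near $Z$.* Let $d_t$ be the distance from $z_t$ to $Z$. Given $\delta\in(0,1)$, choose $j$ with $W_j\le W_\infty+\delta^2$ everywhere. Let $\bar z_t$ be the average of $W(\ell_t,\cdot)$ over all subsets consisting of $j$ bystanders from each home. Then $\bar z_t-z_t$ is a non-negative supermartingale whose initial value is at most $\delta^2$. With probability at least $1-\delta$, it never exceeds $\delta$.

Let $X$ be the set of positions that hold at least $j$ bystanders at time $t$. Then $z_t\le W_\infty(\ell_t,X)+\delta^2$. At most $n^2j$ bystanders lie outside $X$, so all but an $o(1)$ fraction of the subsets lie inside $X$ as $M\to\infty$. Thus $\bar z_t\ge W_\infty(\ell_t,X)-o(1)$. It follows that $\sup_td_t\to0$ in probability.

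*Some group has little influence.* Put $\zeta_t=\mathbb E[z_{t+1}\mid\mathcal F_t,\ell_{t+1}]$. For a given group, let $\sigma_t$ be the state of the leader and that group, and put $\Delta_t=\mathbb E[z_{t+1}\mid\mathcal F_t,\sigma_{t+1}]-\zeta_t$. The groups move independently, so their variables $\Delta_t$ are projections of $z_{t+1}-z_t$ onto mutually orthogonal subspaces. Since $\sum_t\mathbb E(z_{t+1}-z_t)^2\le1$, some group has $\sum_t\mathbb E\Delta_t^2\le1/M$. We fix that group.

*The game is won.* Suppose that the action at time $t$ is neutral in $\sigma_t$. Then $\sigma_t\rightsquigarrow\sigma_{t+1}$, and the promise can be kept constant along the way, so $U(\sigma_{t+1},\cdot)\le U(\sigma_t,\cdot)$. By concavity, $U(\sigma_t,z_t)$ does not increase in expectation at this step.

Otherwise, let $\hat z\in Z$ be nearest to $z_t$. Raise $\zeta_t$, as a function of $\ell_{t+1}$ with values in $[0,1]$, until its mean is $\max(z_t,\hat z)$. Rounding it fairly to its neighbors in $Z$ gives a legal choice at promise $\hat z$. Concavity and the Lipschitz bound yield

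$$\mathbb E[U(\sigma_{t+1},z_{t+1})\mid\mathcal F_t]\le U(\sigma_t,z_t)+2\kappa d_t+\kappa\,\mathbb E[\,|\Delta_t|\mid\mathcal F_t].$$

When the policy stops, $z_t$ lies in $Z$ and is at most the stopping reward of $\sigma_t$, so $U=1$. Let $I$ be the number of non-neutral steps. Summing over time and applying Cauchy–Schwarz gives

$$1\le U(\sigma_0,z_0)+2\kappa\sqrt{\mathbb EI^2\cdot\mathbb E\sup\nolimits_td_t^2}+\kappa\sqrt{\mathbb EI/M}.$$

By Lemma 1(c), the moments of $I$ are bounded independently of $M$. So $U(\sigma_0,z^*)=1$. This proves the claim, and hence $L_S^Pu(q)=z^*$.

*Part (a).* In a winning strategy, replace every promise $z$ by $\varphi(z)=(1-\delta)z^{1+\delta}$. This function is increasing and strictly convex. So each legality constraint becomes strict, unless the promise surely stays the same. Each winning condition with $z>0$ also becomes strict. The strategy therefore guarantees $\varphi(z^*)$ in a neighborhood of $(P,u)$. Thus $L^P_Su(q)$ is lower semicontinuous in $(P,u)$.

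The value of a memoryless policy is continuous in $u$ and in the tables it uses, because the edges are fixed. So the functions $W_k(q,X_0)$ are continuous in $(P,u)$, and they decrease to a lower semicontinuous limit on a compact set. By Dini's theorem the convergence is uniform. Fix $k$ with error at most $\varepsilon/2$. For this $k$, uniform continuity gives $\xi$ such that changing the leader's table by at most $\xi$ in each state changes the value of any memoryless policy by at most $\varepsilon/2$.

*Part (b).* We have shown that $L_S^Pu(q)$ is the largest promise that is won almost surely, for all numbers of bystanders, in some game with $|Z|\le n2^{n^2}+n+2$. Whether a promise is won depends only on the *type* of the game. The type records which supports of the $\pi_{\ell'}$ are legal at each $(\ell,z)$, and which conditions $z\le u(\ell)$ and $z=0$ hold. There are finitely many types, and each is first-order in $(P,u,Z)$.

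Fact 1 decides each type. Take the disjoint union of the leader states $(\ell,z)$ and the bystander positions. An action now includes a choice of supports, and illegal choices send the leader to a dead end. Add one finishing action for the case $z=0$, and one for the case that all bystanders are at home, $\ell\in S$ and $z\le u(\ell)$. Then test the count vector with one leader and $\omega$ on $X_0$. □

## Programs Are Almost Optimal

**Theorem 2** *Fix $Q$, the edges and $p$. For every $\eta>0$ there are a finite set $\mathcal W$ of programs and a number $N_0$ such that every task with $N\ge N_0$ objects and tables in $\Omega$ satisfies, in every state $s$,*

$$\max_{w\in\mathcal W}\prod_iv_w^{P^i}(s_i)\ \le\ \mathcal V^*(s)\ \le\ \max_{w\in\mathcal W}\prod_i\big(v_w^{P^i}(s_i)+\eta\big).$$

The left inequality is Lemma 3. We prove the right one with $2\eta$ in place of $\eta$, for $\eta\le1$. Put $g(x)=\log(x+\eta)$. On $[0,1]$, the range of $g$ has length $\Lambda=\log(1+1/\eta)$.

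### Experiments That Move Few Objects

We first show that a cheap experiment that moves few objects gains little over serving the objects singly.

**Lemma 5** *For all $\theta,\varepsilon>0$ there are $\alpha_0,\xi_0>0$ such that the following holds for large $N$ and $N^{-1/2}\le\alpha\le\alpha_0$. Consider an experiment on $N$ objects, with polytopes of diameter at most $\xi_0$, in which:*

- *the start state $s$ has at least $\theta N$ objects on each state of $S$, and $b$ objects outside $S$;*
- *the cost satisfies $D\le\alpha N$;*
- *on $\mathcal E$, at most $\alpha N$ objects have $s_i^T\ne s_i$.*

*Let $u_i\in[0,1]^Q$ vanish outside $S$, and put $u_i^*=\inf_{P\in\Theta_i}L_S^Pu_i$. Then*

$$\sum_ig(u_i^*(s_i))\ \ge\ \mathbb E_\mu\sum_ig(u_i(s_i^T))-D-\varepsilon\alpha N-\Lambda b.$$

*Proof.* Let $\beta=\gamma/(2H)$. Take $k$ and $\xi_0$ from Lemma 4(a) with accuracy $\varepsilon\beta\eta/4$. Constants in $O(\cdot)$ do not depend on $\alpha$ or $N$. Define

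$$A_t(i)=Y_t(i)+\mu(s_i^T\ne s_i\mid\mathcal F_t).$$

This is a non-negative $\mu$-supermartingale, and $\sum_iA_0(i)\le2\alpha N$. Object $i$ *wakes* at the first time $\tau_i$ with $A_t(i)>\beta$. If there is none, then $\tau_i=\infty$ and $s_i^T=s_i$. The number $X$ of objects that wake satisfies $\mathbb E_\mu X\le2\alpha N/\beta$.

*Objects can be moved for free until they wake.* We claim that $s_J\rightsquigarrow s_J^t$ whenever $\tau_j\ge t$ for all $j\in J$. Let $t'<t$, and let $J'\subseteq J$ have fewer than $H$ elements. Apply (1) at time $t'$, with $f=1$ at $s_{J'}$ and $f=1/e$ elsewhere. This gives $\mathbb E_\nu f\ge1-H\beta$. So the policy fails to end in $s_{J'}$ with probability at most $H\beta/(1-1/e)<\gamma$. By Lemma 1(b), every outcome on $J'$ of the action at time $t'$ can reach $s_{J'}$ almost surely. By Lemma 1(a) the same holds for $J$, and Lemma 1(d) proves the claim.

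*Few objects wake.* Call a run *good* if $X\le\theta N/4$ and $\sum_jA_t(j)\le3\alpha N$ at all times. The second condition fails only if $\Pr(\mathcal E\mid\mathcal F_t)<e^{-2\alpha N}$ at some time. This has $\mu$-probability at most $e^{D-2\alpha N}\le e^{-\sqrt N}$.

Given the history at a finite time $\tau_i$, the probability of $\tau_i\le\tau_j<\infty$ is at most $A_{\tau_i}(j)/\beta$. Therefore

$$\mathbb E_\mu X^2\le2\cdot\frac{2\alpha N}\beta\cdot\frac{3\alpha N}\beta+2N^2e^{-\sqrt N}=O(\alpha^2N^2).$$

So a run is good with $\mu$-probability $1-O(\alpha^2)$.

*An object that wakes can serve as leader.* For $s_i\in S$, define the $\mu$-submartingale

$$\Gamma_t(i)=\mathbb E_\mu[g(u_i(s_i^T))\mid\mathcal F_t]-Y_t(i)-g(u_i^*(s_i)).$$

It is always at most $\Lambda$. If $i$ never wakes, then $\Gamma_T(i)\le0$. Hence $\Gamma_0(i)\le\mathbb E_\mu[\Gamma_{\tau_i}(i)\mathbf 1_{\tau_i<\infty}]$.

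Suppose that $i$ wakes at time $\tau$ on a good run. At most $\theta N/4$ objects have woken, and at most $\theta N/4$ have $A_\tau(j)>12\alpha/\theta$. So for each state of $S$ we can pick $k$ bystanders that started there and belong to neither class. Let $J$ consist of these bystanders and $i$.

In the solo problem for $J$, first move from $s_J$ to $s_J^\tau$, which the claim permits. Then run the policy of Lemma 2 and stop. Apply (1) with $f$ equal to the reward plus $\eta$, and bound the expected reward by Lemma 4(a). A bystander away from home lowers $\log f$ by at most $\Lambda$. We obtain

$$\Gamma_\tau(i)\le\varepsilon\beta/4+nk(1+\Lambda)\cdot12\alpha/\theta.$$

Summing over the objects gives

$$\sum_{i:\,s_i\in S}\Gamma_0(i)\le\frac{2\alpha N}\beta\Big(\frac{\varepsilon\beta}4+O(\alpha)\Big)+O(\alpha^2N)\le\varepsilon\alpha N$$

if $\alpha_0$ is small. For each of the other $b$ objects, the same expression $\Gamma_0(i)$ is at most $\Lambda$. Since $\sum_iY_0(i)=D$, the lemma follows. □

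### A Tight Run

Cover $\Omega$ by finitely many polytopes, called *cells*, of diameter at most $\xi$. The number $\xi$ is chosen later, independently of the task. Replace each $P^i$ by a cell $\Theta_i$ that contains it. The resulting system has goal probability $V\ge\mathcal V^*$.

The *census* $y$ of a state records how many objects of each cell are in each $q\in Q$. Objects of the same cell are interchangeable, so the system induces an MDP on censuses. Their number $M$ is polynomial in $N$. Fix an optimal deterministic memoryless policy for this MDP, which gives a Markov chain, and put $c(y)=-\log V(y)$. From now on, $o(1)$ and $O(\log N)$ refer to $N\to\infty$ with all other parameters fixed. They are uniform over tasks.

A pair $(y,y')$ of censuses of positive value is *tight* if the chain started in $y$ visits $y'$ with probability at least $e^{c(y')-c(y)}/(3M^2)$. It is a *tight step* if the same bound holds for the probability of ever using the transition $y\to y'$.

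**Lemma 6** *If $V(y_0)>0$, there is a run from $y_0$ to the goal on which every pair of an earlier and a later census is tight, and every transition is a tight step.*

*Proof.* The chain from $y_0$ visits $y$ with probability at most $V(y_0)/V(y)$. So if $(y,y')$ is not tight, the probability of visiting $y$, then $y'$, and then the goal is less than $V(y_0)/(3M^2)$. The same holds for transitions that are not tight steps. In total, these runs have probability at most $\frac23V(y_0)$. □

We next construct a potential that bounds the total irreversibility along this run. Take $\lambda$ from Lemma 1(c) for $H$ objects. For $s\in Q^H$, let $\Phi(s)=\log\sup\mathbb Ee^{\lambda I}$. The supremum is over all policies from $s$, with polytope $\Omega$ for each object. An irreversible change requires a non-neutral step. So the final state $s'$ of any finite-horizon policy satisfies

$$\mathbb E\exp\big(\lambda\mathbf 1[(s,s')\text{ is irreversible}]+\Phi(s')\big)\le e^{\Phi(s)}.\tag{2}$$

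Let $\bar\Phi(y)$ be the average of $\Phi$ over all sets of $H$ objects, and define

$$\Psi(y)=\bar\Phi(y)/\lambda+(1+H/\lambda)\,c(y)/N\ \ge\ 0.$$

With a tight pair $(y,y')$ we associate an experiment. Start in a state $s$ with census $y$, follow the policy until the census is $y'$, and then idle. Choose a horizon that captures half of the probability of reaching $y'$. There are at most $(N+1)^{n^2}$ possibilities for the counts of the pairs $(s_i,s_i^T)\in Q\times Q$. Let $\mathcal E$ be the event of ending in $y'$ with the most likely counts. Then

$$D\le c(y)-c(y')+O(\log N).\tag{3}$$

Let $\iota$ be the fraction of sets $J$ of $H$ objects for which $(s_J,s_J^T)$ is irreversible. This fraction is constant on $\mathcal E$. Combining (1) with (2) and averaging over $J$ gives $\lambda\iota\le\bar\Phi(y)-\bar\Phi(y')+HD/N$. With (3), this yields

$$0\le\iota+D/N\le\Psi(y)-\Psi(y')+o(1).\tag{4}$$

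### Replacing Parts of the Run by Letters

For a program $w$, let $\underline v^i_w=\inf_{P\in\Theta_i}v_w^P$. Put $G_w(y)=\sum_ig(\underline v_w^i(s_i))$, where $s$ has census $y$. We say that $(y,y')$ has *loss* at most $x$ if, for every program $w$, there is a program $w'$, at most two letters longer, with

$$G_{w'}(y)+c(y)\ge G_w(y')+c(y')-xN.$$

**Lemma 7** *A tight step has loss at most $\xi/\eta+o(1)$.*

*Proof.* Let $a$ be the action taken in $y$. Suppose first that $a$ is neutral. Then $c(y)=c(y')$. Let $S$ be the set of states that hold at least $H$ objects. By Lemma 1(a), $a$ is neutral in every tuple over $S$. So the relation $R$ formed by the $a$-edges that start in $S$ is free. We have $G_{Rw}(y)\ge G_w(y')-\Lambda nH$.

Otherwise, at each visit to $y$, some set of $H$ objects makes a non-neutral step. By Lemma 1(c), the expected number of visits is $O(N^H)$. So the one-step probability $\pi$ of $y\to y'$ satisfies $\log\pi\ge c(y')-c(y)-O(\log N)$. Let $y''$ be the random successor of $y$. By independence,

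$$\pi e^{G_w(y')}\le\mathbb Ee^{G_w(y'')}\le\prod_i\big(\underline v^i_{aw}(s_i)+\xi+\eta\big)\le e^{G_{aw}(y)+N\xi/\eta}.\qquad\square$$

**Lemma 8** *For all $\theta,\varepsilon\in(0,1]$ there are $\delta,\xi_0>0$ such that the following holds whenever $\xi\le\xi_0$. Let $(y,y')$ be tight, with $\Delta:=\Psi(y)-\Psi(y')\le\delta$. Suppose that both censuses have at least $\theta N$ objects on each state of a non-empty set $S$, and at most $\theta'N$ objects outside $S$, where $\theta'\le\delta$. Then the loss is at most $\varepsilon\Delta+(2\Lambda+2)\theta'+o(1)$.*

*Proof.* Consider the associated experiment. We undo most of its effect by a free move, and then apply Lemma 5.

Let $R_0$ contain the pairs in $S\times S$ that occur as $(s_i,s_i^T)$ for at least $\theta N/(2n)$ objects. If $\delta\le\theta/2$, both the domain and the range of $R_0$ are $S$. Let $R$ contain the pairs $e\in S\times S$ such that moving one object along $e$, and any number of others along pairs of $R_0$, is always reversible.

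If $e\in(S\times S)\setminus R$, Lemma 1(a) gives an irreversible list consisting of $e$ and $H-1$ pairs of $R_0$. Suppose that a fraction $x$ of the objects move along $e$. For large $N$, a random list of $H$ distinct objects matches this list with probability at least $x(\theta/4n)^{H-1}$. That probability is at most $\iota$. Hence at most $\kappa\iota N$ objects move along pairs in $(S\times S)\setminus R$, where $\kappa=n^2(4n/\theta)^{H-1}$. By (4), it follows that $R_0\subseteq R$ when $\delta$ is small and $N$ is large.

The relation $R$ is free. Given a pair $(q_i,q_i')\in R$ for each object, treat the objects in turn. Move $i$ to $q_i'$ while all others move along $R_0$. Then reverse the moves of the others, while $i$ moves backward along a pair of $R_0$ that ends in $q_i'$. When all objects have been treated, move them together along $R_0$ to their destinations. By symmetry, $R^{-1}$ is free too.

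Now extend the experiment by moving the objects that end in $S$ along $R^{-1}$. Each object whose pair lies in $R$ is sent back to its start. A sufficiently long horizon makes this succeed with probability at least $1/2$. The extended experiment has cost at most $D+\log2$. On its event, at most $(\kappa\iota+2\theta')N$ objects end away from their start.

Put $u_i=\underline v^i_{Rw}$, which vanishes outside $S$. On the event of the extended experiment, the sum of $g(u_i(\cdot))$ over the final states is at least $G_w(y')-\Lambda\theta'N$. Apply Lemma 5 with accuracy $\varepsilon/\kappa$ and

$$\alpha=\kappa(\iota+D/N)+2\theta'+N^{-1/2}.$$

By (4), $\alpha\le\kappa\Delta+2\theta'+o(1)$, which is below $\alpha_0$ if $\delta$ is small. Monotonicity gives $\underline v^i_{SRw}\ge u_i^*$. Therefore

$$G_{SRw}(y)\ge G_w(y')-D-\big(\varepsilon\Delta+(2\Lambda+2)\theta'+o(1)\big)N,$$

and (3) completes the proof. □

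*Proof of Theorem 2.* Let $y_0$ be the census of $s$. We may assume $V(y_0)\ge\eta^N$, since otherwise the bound is trivial. Take the run of Lemma 6. By (4), for large $N$, the potential $\Psi$ stays in $[0,C]$ along this run, where

$$C=\max\Phi/\lambda+(1+H/\lambda)\log(1/\eta)+1.$$

Choose $\varepsilon>0$ with $e^{\varepsilon(C+n+2)}\le1+\eta/2$, and set $\theta_1=1/n$. For $r=1,\dots,n$, take $\delta_r$ and $\xi_r$ from Lemma 8 for $\theta_r$ and $\varepsilon$. Put $M_r=2^n(C/\delta_r+1)$, and choose $\theta_{r+1}\in(0,\theta_r]$ with

$$n\theta_{r+1}\le\delta_r,\qquad(2\Lambda+2)\,n\theta_{r+1}M_r\le\varepsilon.$$

None of these numbers depends on the cells. Now choose $\xi\le\min_r\xi_r$ with $\xi\sum_rM_r\le\varepsilon\eta$.

We label each census $y$ as follows. Sort $Q$ by decreasing number of objects. Let $r$ be least such that $r=n$ or the $(r+1)$-th state holds fewer than $\theta_{r+1}N$ objects. Let $S$ consist of the first $r$ states. Each of them holds at least $\theta_rN$ objects, and at most $n\theta_{r+1}N$ objects lie outside $S$. The label of $y$ is $(S,\lfloor\Psi(y)/\delta_r\rfloor)$. At most $M_r$ labels with $|S|=r$ occur on the run.

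Starting at $y_0$, jump to the last position of the run with the same label, take one step, and repeat until the run ends. No label is used twice. So there are at most $\sum_rM_r$ jumps and at most as many steps.

By Lemma 7, the steps have total loss at most $\varepsilon+o(1)$. By (4), the differences $\Delta$ of the jumps sum to at most $C+o(1)$. By Lemma 8, the jumps therefore have total loss at most $\varepsilon C+n\varepsilon+o(1)$.

At the goal, $c=0$, and $G\ge0$ for the empty program. Working backward, we obtain a program $w$ of length at most $4\sum_rM_r$ such that, for large $N$,

$$\mathcal V^*(s)\le V(y_0)\le(1+\eta/2)^Ne^{G_w(y_0)}\le\prod_i\big(v_w^{P^i}(s_i)+2\eta\big).$$

Let $\mathcal W$ contain all programs up to that length. □

## From Programs to Pattern Size

*Proof of Theorem 1.* Admissibility is Corollary 1. For $N<K$ there is nothing more to prove, so let $N\ge K$.

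We first note that $h_K(s)$ is either 0 or at least $c_0^N$, where $c_0=p^{2^n}$. Suppose that a block $B$ has a path to the goal. Then it has one on which objects in the same state always take the same successor. A shortest such path repeats no set of occupied states, so its length is at most $2^n$. Hence $h^B(s)\ge c_0^K$.

Compute rationals $t_0,\eta>0$ with

$$t_0\le\frac\gamma{2H},\qquad2(2t_0)^{\varepsilon/2}<c_0,\qquad\eta\le\frac{t_0}2,\qquad\Big(1-\frac{t_0}2\Big)^{\varepsilon/2}\Big(1+\frac\eta{t_0}\Big)\le1.$$

Then search for a finite set $\mathcal W$ of programs and a number $K\ge\max(2/\varepsilon,\,324|\mathcal W|/\eta^4)$ such that the upper bound of Theorem 2, with $\eta/3$, holds for all tasks with exactly $K$ objects. The value $\mathcal V^*$ is the least solution of the Bellman equations. So by Lemma 4(b), this condition is a first-order sentence over the reals, and hence decidable. The search terminates by Theorem 2.

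Now take any task and state. For fixed $w$, the numbers $\log(v_w^{P^i}(s_i)+\eta/3)$ lie in an interval of length at most $3/\eta$. Their mean over a random block $B$ has variance at most $9/(\eta^2K)$. The largest deviation of a block mean from the overall mean, taken over $w\in\mathcal W$, therefore has expectation at most $(3/\eta)\sqrt{|\mathcal W|/K}\le\eta/6$. Apply the upper bound to each block and average. We obtain a single program $w$ such that, with $v_i=v_w^{P^i}(s_i)$,

$$h_K(s)\le e^{\eta N/6}\prod_i(v_i+\eta/3)\le\prod_i(v_i+\eta).$$

Remove the $\lfloor\varepsilon N\rfloor\ge\varepsilon N/2$ objects with the smallest $v_i$. Let $J$ be the rest, and let $t=\min_{i\in J}v_i$. There are three cases.

If $t\le t_0$, then $h_K(s)\le(2t_0)^{\varepsilon N/2}2^N<c_0^N$, so $h_K(s)=0$.

If $t_0<t\le1-t_0$, then Lemma 3 gives

$$h_K(s)\le(1-t_0/2)^{\varepsilon N/2}(1+\eta/t_0)^N\prod_{i\in J}v_i\le h^J(s).$$

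If $t>1-t_0$, then by Lemma 3 every subset of $J$ with fewer than $H$ objects has goal probability above $1-\gamma$. By Lemma 1(b) that probability is 1. By Lemma 1(a), $h^J(s)=1$. □

## Necessity of the Assumptions

**Theorem 3** *Theorem 1 fails for $\varepsilon=0$: for fixed $n,m,p$ and every $K$, there are tasks on which $h_K/\mathcal V^*$ grows exponentially in $N$. For $\varepsilon=1/2$, no $K$ works if any one of the bounds $n,m,p$ is dropped.*

*Proof.* For an action sequence $x$, let $\pi_i(x)$ be the probability that executing $x$ blindly leaves object $i$ in a goal state. A deterministic policy plays $x$ and is then in the goal with probability at most $\prod_i\pi_i(x)$. Hence

$$h^J\le\sum_x\prod_{i\in J}\pi_i(x).\tag{5}$$

The redraw variant has three actions, and each parcel has $\pi_i(x)\le1/2$.

For $\varepsilon=0$, take $N$ such parcels. Add one object that starts in its goal state and, under every action, falls into a dead end with probability $5/6$. By (5), $\mathcal V^*\le2^{1-N}$. Blocks without the new object have value 1. Blocks with it have value at least $2^{-K}/36$, and their exponents sum to 1. So $h_K\ge2^{-K}/36$.

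To drop $p$, take the redraw variant and let every parcel, delivered or not, be lost with a small probability at each step. For given $K$, make that probability so small that $h_K\ge2^{-N/4}$. By (5), $h^J\le2^{1-|J|}$ for all sufficiently large $J$.

To drop $m$, give every set $B$ of $K$ objects an action that sends $B$ to the goal and all other objects to a permanent dead end. Then $h_K=1$, but $h^J=0$ for $|J|>K$.

To drop $n$, use the generalization of Example 2 of Colcombet, Fijalkow, and Ohlmann (2021). With three actions, fair coins and $O(r)$ states, fewer than $2^r$ copies can be brought to the goal almost surely, but $2^r$ cannot. For $K<2^r$ and large $N$, we get $h_K=1>h^J$. □

## Conclusion

For bounded independent collections, the inequality $h^U\le h^{\mathcal C}_{\rm mul}$ has a converse. Averaging the PDBs of one constant size gives the true goal probability up to writing off an $\varepsilon$-fraction of the patterns. This holds in all states and for all collections with the same bounds, and it gives theoretical support to the systematic generation of patterns of fixed size.

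The guarantee is asymptotic, and we report no experiments. Our $K$ is computable, but we have no explicit upper bound on it, and the last example shows that it is at least exponential in $n$ in the worst case. It remains open whether $K$ is polynomial in $1/\varepsilon$ for fixed $n,m,p$. Another open question is whether a similar converse holds for collections with limited correlation.
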